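\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{\texttt{$k$-experts} - Short Proofs of the Fundamental Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online prediction with \texttt{$k$-sets}, in which a learner names $k$ out of $N$ symbols and errs if the next symbol is not among them. Mukhopadhyay, Sahoo, and Sinha proved that a stable mistake bound can be met on every sequence exactly when its average is at least $1-k/N$. Their proof combines a sequence of potential functions with a scheme for sampling without replacement. We give a proof that needs neither: the policy closest to the desired bound in the least-squares sense already meets it, as a swap of two symbols shows. We also reprove their regret lower bound for the \texttt{Max-reward} problem from two moments of a random walk, with weaker hypotheses and a constant ten times larger.
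\end{abstract}

\section{INTRODUCTION}

In \emph{Prediction with Expert Advice}, a learner repeatedly follows one of $N$ experts and is compared with the best of them in hindsight. The \texttt{$k$-experts} problem of \citet{mss} lets the learner follow several experts at once. At round $t=1,\ldots,T$, it picks a possibly random $k$-element set $S_t\subseteq[N]=\{1,\ldots,N\}$ and then sees a reward vector $r_t\in[0,1]^N$. In the \texttt{Max-reward} variant it collects the largest reward in its set, so its regret is
\begin{equation}\label{regret}
\mathcal R_T=\max_{|S|=k}\sum_{t=1}^T\max_{i\in S}r_{ti}-\sum_{t=1}^T\E\max_{i\in S_t}r_{ti}.
\end{equation}
The \texttt{$k$-sets} problem is the case where one symbol $y_t\in[N]$ has reward one and all others have reward zero. The learner then makes a \emph{mistake} whenever $y_t\notin S_t$.

The main theorem of \citet[Theorem 2]{mss} determines which stable mistake bounds can be guaranteed in the \texttt{$k$-sets} problem. Our primary aim is a simpler proof of that theorem. We also simplify the proof of their other fundamental limit, a lower bound on \eqref{regret} (their Theorem 5).

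\paragraph{Related work:}
The characterization of mistake bounds is due to \citet{cover} for $N=2$, $k=1$, and to \citet{rs} for general $N$ and $k=1$. The latter proof is a backward induction on potentials, which average the desired bound over a uniformly random future. For general $k$, \citet{mss} proceed in two phases. They first solve a telescoping identity for the probability with which each symbol must be predicted, and check that the solution is feasible. They then realize these probabilities by a random $k$-set, using the systematic sampling scheme of \citet{madow}. We know of no other proof for general $k$.

A regret lower bound of order $\sqrt{kT\ln(N/k)}$ for online maximum coverage goes back to \citet{sg}. The explicit bound of \citet{mss} uses independent rewards and estimates the expected maximum of binomial variables from both sides. For $k=1$, \citet{op} obtain the optimal leading constant from binomial tail estimates. A lighter and well-known method indexes the experts by a hypercube and applies Khintchine's inequality in each coordinate; see \citet{bps} and \citet{hklm}. We combine it with the division of the experts into $k$ groups used by \citet{mss}. For groups of size two, the result is the paging instance of \citet{bbs}.

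\paragraph{Our contributions:}
Table~\ref{comparison} compares the old and new arguments.
\begin{enumerate}
\item In Section~\ref{limits}, we obtain the characterization of stable mistake bounds, for all $N$, $k$, and $T$, from one extremal argument.
\item In Section~\ref{lower}, we obtain a stronger form of the \texttt{Max-reward} lower bound without tail estimates.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs}\label{comparison}
\begin{tabular}{lp{6.3cm}p{5.2cm}}
\toprule
Result & \citet{mss} & This paper\\
\midrule
Theorem~\ref{main} & Potentials, a telescoping identity, a feasibility check, Madow's sampler and its correctness & A least-squares minimizer, one average, one swap\\[3pt]
Theorem~\ref{lb} & Massart's lemma, Slud's inequality, the Greenberg--Mohri bound, a Gaussian tail estimate & Two moments and H\"older's inequality\\
\bottomrule
\end{tabular}
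\end{table}

\subsection{Key Insight}
Consider the amount by which a policy's loss exceeds the desired bound. Its average over all sequences is the same for every policy, so it is enough to spread it evenly. A policy that minimizes the sum of its squares only ever predicts the symbols with the largest excess, since otherwise a swap would help. Stability forces the opposite behavior: a symbol with above-average excess is sometimes left out, and one with below-average excess is sometimes predicted. These facts are compatible only if the excess is constant. Testing a least-squares minimizer by swaps is a standard device in combinatorial optimization; see, \emph{e.g.,} \citet{fujishige}.

\section{PRELIMINARIES: POLICIES AND STABILITY}\label{prelims}

Fix $1\le k\le N$ and $T\ge1$. A \emph{policy} for the \texttt{$k$-sets} problem assigns to each history $x\in[N]^{t-1}$, $1\le t\le T$, a probability distribution on $k$-sets, from which $S_t$ is drawn. Its loss on $y\in[N]^T$ is
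\[
\mu(y)=\frac1T\sum_{t=1}^T\mathbb P(y_t\notin S_t).
\]
Correlating the draws of different rounds would not change $\mu$, so this description covers all randomized online policies. Throughout, the mean of a function of $y$ refers to the uniform distribution on $[N]^T$.

A function $\phi:[N]^T\to[0,1]$ is \emph{achievable} if some policy has $\mu(y)\le\phi(y)$ for all $y$. It is \emph{stable} if
\begin{equation}\label{stable}
\frac kN-1\;\le\;T\Big(\phi(x,i,z)-\frac1N\sum_{j=1}^N\phi(x,j,z)\Big)\;\le\;\frac kN
\end{equation}
for every round $t$, history $x\in[N]^{t-1}$, symbol $i\in[N]$, and continuation $z\in[N]^{T-t}$. These are the two stability conditions of \citet{mss}, written on one line.

\section{ACHIEVABLE MISTAKE BOUNDS FOR \texttt{$k$-sets}}\label{limits}

\begin{theorem}[Mukhopadhyay, Sahoo, and Sinha]\label{main}
A stable function $\phi:[N]^T\to[0,1]$ is achievable if and only if $\E\phi\ge1-k/N$.
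\end{theorem}

We show that $\mu-\phi$ is constant for any policy that minimizes $\sum_y(\mu(y)-\phi(y))^2$. The complete proof is in Section~\ref{main-proof}.

\paragraph{Discussion:}
The earlier proof is also elementary, and the saving lies in no longer having to build the policy. We retain one idea from it and from \citet{rs}, namely averaging over a uniform continuation. The sampling result is not used implicitly. In fact it is a consequence: if $p\in[0,1]^N$ sums to $k$, then the case $T=1$, $\phi(i)=1-p_i$ produces a random $k$-set containing each $i$ with probability $p_i$.

Our proof establishes existence, which is what the theorem asserts, and it does not supply a fast sampler. It does identify the inclusion probabilities. Once $\mu-\phi$ is known to be constant, Eqn.~\eqref{identity} below holds at every history with left side zero, and this is the formula of \citet{mss}.

\section{LOWER BOUNDS}\label{lower}

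\begin{theorem}[Regret for \texttt{Max-reward}]\label{lb}
Let $N\ge2k$, $T\ge1$, and $d=\lfloor\log_2(N/k)\rfloor$. For every online policy, there is a sequence of binary reward vectors on which
\[
\mathcal R_T\ge\tfrac14\min\big\{T,\sqrt{kdT}\big\}.
\]
In particular, if $T\ge k\log_2(N/k)$, then $\mathcal R_T\ge0.21\sqrt{kT\ln(N/k)}$ on that sequence.
\end{theorem}

This contains Theorem 5 of \citet{mss}, which has the constant $0.02$ and assumes $N\ge7k$ and $T\ge16k\ln(N/k)$.

\paragraph{Proof outline:}
We arrange the experts in $k$ hypercubes and, at each round, reward one random facet of one random cube. The learner earns at most $1/2$ per round on average. For a set with one expert in each cube, the maximum reward equals the sum of the rewards, so its $kd$ coordinates can be optimized separately. Section~\ref{lb-proof} has the details.

\section{CONCLUSION}
The characterization of stable mistake bounds follows from a swap applied to a least-squares policy, and the \texttt{Max-reward} lower bound follows from a moment computation on a hypercube. Since swaps are available for the bases of any matroid, it would be natural to try the first argument on other families of prediction sets.

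\section{Proofs and Derivations}

\subsection{Proof of Theorem~\ref{main}}\label{main-proof}

Whatever the history, a uniformly random symbol is missed with probability $1-k/N$. Hence every policy has $\E\mu=1-k/N$, which proves necessity.

For sufficiency, put $g=T(\mu-\phi)$ and choose a policy that minimizes $\sum_y g(y)^2$. One exists because the policies form a finite product of simplices. Since $\E g\le0$, it suffices to show that $g$ is constant.

Suppose it is not, and let $t$ be the last coordinate on which $g$ depends. Then, for some history $x\in[N]^{t-1}$, the numbers $g_i=g(x,i,z)$, which do not depend on $z$, are not all equal. Let $\bar g$ be their average, and pick symbols $a,b$ with
\[
g_a>\bar g>g_b.
\]
Call a $k$-set \emph{played} if the policy gives it positive probability at $x$.

\paragraph{1. Some played set $A$ omits $a$, and some played set $B$ contains $b$:}
Let $p_i$ be the probability that the set drawn at $x$ contains $i$, so that $\sum_ip_i=k$. Average $T\mu(x,i,z)$ over a uniform $z$. Round $t$ contributes $1-p_i$, the earlier rounds do not involve $i$, and each later round contributes $1-k/N$. Therefore
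\begin{equation}\label{identity}
g_i-\bar g=\frac kN-p_i-T\,\E_z\Big(\phi(x,i,z)-\frac1N\sum_{j=1}^N\phi(x,j,z)\Big).
\end{equation}
By stability \eqref{stable}, the right side lies in $[-p_i,\,1-p_i]$. Thus $p_a<1$ and $p_b>0$.

\paragraph{2. If a played set $S$ contains $i$ and omits $j$, then $g_j\le g_i$:}
At $x$, move a small probability $\varepsilon>0$ from $S$ to $(S\setminus\{i\})\cup\{j\}$. This raises $g(x,i,\cdot)$ by $\varepsilon$, lowers $g(x,j,\cdot)$ by $\varepsilon$, and changes no other value of $g$. The sum of squares changes by
\[
2\varepsilon N^{T-t}(g_i-g_j+\varepsilon),
\]
which is nonnegative by minimality. Letting $\varepsilon\to0$ gives $g_j\le g_i$.

\medskip
Now $A\cup\{a\}$ has $k+1$ elements, so one of them, say $c$, lies outside $B$. Step 2 applied to $A$ gives $g_a\le g_c$ (trivially so if $c=a$), and applied to $B$ it gives $g_c\le g_b$. This contradicts $g_a>g_b$. \hfill$\square$

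\subsection{Proof of Theorem~\ref{lb}}\label{lb-proof}

Label $k2^d\le N$ of the experts by the pairs $(\ell,\sigma)\in[k]\times\{\pm1\}^d$, and give any others reward zero throughout. Independently at each round, draw $(L_t,J_t,\xi_t)$ uniformly from $[k]\times[d]\times\{\pm1\}$. Expert $(\ell,\sigma)$ receives reward one if $\ell=L_t$ and $\sigma_{J_t}=\xi_t$, and zero otherwise. It suffices to bound the average of $\mathcal R_T$ over these reward sequences.

\paragraph{1. The learner:}
Each expert is rewarded with probability at most $1/(2k)$, and $r_t$ is independent of $S_t$. By the union bound, the learner's expected total reward is at most $T/2$.

\paragraph{2. The best fixed set:}
Let $Z_{\ell j}=\sum_{t=1}^T\xi_t\mathbf 1(L_t=\ell,\,J_t=j)$. For each $\ell\in[k]$, select the expert $(\ell,\sigma^\ell)$ with $\sigma^\ell_j=\operatorname{sign}Z_{\ell j}$, where $\operatorname{sign}0=1$. Only the expert with $\ell=L_t$ can be rewarded at round $t$, so this $k$-set earns
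\[
\sum_{t=1}^T\frac{1+\xi_t\sigma^{L_t}_{J_t}}2=\frac T2+\frac12\sum_{\ell,j}|Z_{\ell j}|.
\]
All the $Z_{\ell j}$ have the distribution of $Z=Z_{11}$. Hence $\E\mathcal R_T\ge\frac{kd}2\,\E|Z|$.

\paragraph{3. Two moments:}
We use the classical fourth moment method \citep[see][]{berger}. Put $\lambda=T/(kd)$. The variable $Z$ is a sum of $T$ independent symmetric $\{0,\pm1\}$-valued terms, each nonzero with probability $1/(kd)$. Thus
\[
\E Z^2=\lambda,\qquad \E Z^4=\lambda+\frac{3T(T-1)}{(kd)^2}\le\lambda+3\lambda^2.
\]
H\"older's inequality, in the form $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$, gives
\[
\E|Z|\ge\frac{\lambda}{\sqrt{1+3\lambda}}\ge\frac12\min\{\lambda,\sqrt\lambda\}.
\]
Therefore $\E\mathcal R_T\ge\frac14\min\{T,\sqrt{kdT}\}$.

Finally, if $T\ge k\log_2(N/k)$, the minimum equals $\sqrt{kdT}$. The last assertion of the theorem follows because $d\ge(d+1)/2>\ln(N/k)/(2\ln2)$ and $1/(4\sqrt{2\ln2})>0.21$. \hfill$\square$

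\end{document}
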